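# Characterizing The Rank Correlations That Have Constant-Size Sketches Under Partial Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users each rank $n$ items, at least a fraction $p$ of which are common to both. We wish to estimate a statistic of their rankings of the common items from a short sketch of each list. Min-wise sampling does this for Kendall's Tau. We determine all bounded statistics for which it can be done. For any fixed $p<1$, a statistic has sketches of size independent of $n$, at every additive accuracy, if and only if it is continuous in the empirical copula and the logarithm of the number of common items. In that case min-wise sampling suffices. For small $p$ we prove a quantitative version. If $s\ge1/p$ is below $1/p^2$ by a polylogarithmic factor, any $s$-bit sketch can be replaced by $\tilde O((ps)^2)$ uniformly sampled common items, at twice the error. Neither exponent 2 can be improved.

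## 1 Introduction

A collaborative filtering system compares users by how they rank the items that both have examined. Bachrach, Herbrich and Porat [3] showed that the system need not store the full lists: the ranks of a few items chosen by min-wise hashing suffice to approximate Kendall's Tau. They left other rank correlations open. Their sketch yields a uniform sample of the common items, so it handles any statistic that can be estimated from such a sample [18]. But a sketch may be an arbitrary function of the list. It can use random projections, codes, or the neighbors of a sampled item. We ask which rank correlations can be sketched by *any* method.

Consider Alice and Bob, each with a ranked list of $n$ distinct items, without ties, from a universe $U$ of size $n^3$. (Our lower bounds then also hold for larger universes.) Suppose they have $m$ items in common. The *pattern* of these items is the permutation $\pi\in\mathfrak S_m$ in which Alice's $i$-th common item is Bob's $\pi(i)$-th. A *rank statistic* is any function $f:\bigcup_m\mathfrak S_m\to[-1,1]$.

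**Definition 1.** *A sketching framework for $f$ with size $s$, overlap $p$ and accuracy $\epsilon$ maps each list to $s$ bits, using shared randomness. For any two lists with $m\ge pn$, a decoder that sees the sketches and the randomness outputs $f(\pi)\pm\epsilon$ with probability at least $9/10$. We call $f$ $p$-sketchable if for every $\epsilon>0$ one size $s$ suffices for all $n$.*

Alice and Bob may use different maps, since a user can store both. The *empirical copula* of $\pi$ is $C_\pi(x,y)=\frac1m|\{i\le xm:\pi(i)\le ym\}|$.

**Definition 2.** *A rank statistic $f$ is continuous if for every $\epsilon>0$ there is $\gamma>0$ with the following property. If $\pi,\pi'$ have lengths $m,m'\ge1/\gamma$, with $|m/m'-1|\le\gamma$ and $\|C_\pi-C_{\pi'}\|_\infty\le\gamma$, then $|f(\pi)-f(\pi')|\le\epsilon$.*

Our main result (Theorem 1) is that *for every fixed $0<p<1$, a rank statistic is $p$-sketchable if and only if it is continuous*, and that the sketch of [3] then works. So this one sketch serves every statistic that has constant-size sketches. Partial overlap is essential. At $p=1$ the normalized Hamming distance between rankings is sketchable, and it is not continuous.

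The proof gives no useful bound on the number of samples. Theorem 2 gives one for small overlap: if $1/p\le s\le c/(p^2\log^5(2/p))$ for a small constant $c$, then $\tilde O((ps)^2)$ sampled common items replace any $s$-bit sketch, at twice the error. Theorems 3 and 4 show that both exponents are optimal. Theorem 3 also shows that the characterization fails if the size may be polylogarithmic in $n$.

## 2 Sketches Of Constant Size

We first review the *min-wise sketch*. For each of $k$ independent random orderings of $U$, a user stores the first item of her list under that ordering. She also stores how she ranks these $k$ items among themselves. With fingerprints in place of names, this takes $O(k\log k)$ bits.

**Lemma 1 (Continuous Statistics).** *If $f$ is continuous, the min-wise sketch with $O_{f,\epsilon}(1/p)$ hashes estimates it with accuracy $\epsilon$.*

*Proof.* Each hash gives both users the same item with probability $m/(2n-m)\ge p/2$. These items are independent and uniform among the common ones. Take $k=c/p$. As $c\to\infty$, with probability tending to 1, the collision frequency determines $m$ within a factor $1+o(1)$. By uniform convergence of empirical distribution functions, the sample also determines $C_\pi$ within $o(1)+O(1/m)$.

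Let $\gamma$ be as in Definition 2. If the estimate of $m$ is below a large multiple of $1/\gamma$, then for large $c$ the sample contains every common item, and the decoder knows $\pi$. Otherwise it outputs $f(\pi')$ for any $\pi'$ whose length and copula fit the estimates within relative and additive error $\gamma/3$, respectively. ∎

For the converse, fix $p<1$ and a $p$-sketchable $f$. Put $\eta=(1-p)/6$.

### 2.1 From Sketches To Inner Products

A *segment* consists of $\ell\le\eta m$ common items that are consecutive in Alice's order. We identify it with $[\ell]$. For a partial injection $\phi:[\ell]\to[3\ell]$, let $\pi_\phi$ be the pattern obtained when Alice drops the segment items outside the domain of $\phi$ and orders the rest by $\phi$.

A *tuple* is a sequence of at most $k$ distinct elements. For a family $\alpha$ of Hilbert space vectors indexed by tuples, write $\|\alpha\|_{\mathcal S}^2=\sum_{S\in\mathcal S}\|\alpha(S)\|^2$, omitting $\mathcal S$ when it contains all tuples. We set $(\alpha\circ\phi)(S)=0$ if $\phi$ is undefined somewhere on $S$.

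**Lemma 2 (Bounded-Degree Representation).** *For every $\epsilon>0$ there are $k\ge2$ and $\Theta$ such that the following holds for all large $m$. For each $\pi\in\mathfrak S_m$ and each segment, there are families $\alpha$ on the tuples of $[3\ell]$ and $\beta$ on the tuples of $[\ell]$, with $\|\alpha\|\le1$ and $\|\beta\|\le\Theta$, such that every partial injection $\phi$ satisfies*
$$|f(\pi_\phi)-\langle\alpha\circ\phi,\beta\rangle|\le\epsilon .$$

*Proof.* Taking medians and clipping to $[-1,1]$, we get a framework of constant size $s$ whose expected output is within $\epsilon/3$ of $f$. Extend it arbitrarily to lists with repeated items. Let $n=m+5\ell$, so that $m-\ell\ge pn$.

Bob's list has the $m$ items in his order, followed by $5\ell$ others. In Alice's list the segment is replaced by $3\ell$ cells of two slots each. A random slot of cell $c$ holds a label $x_c\in U$. If $y_i$ is Bob's label for segment item $i$, we set $x_{\phi(i)}=y_i$. Apart from these identifications and the $m-\ell$ other common items, all labels are independent and uniform. With probability $1-O(1/n)$ the lists are valid and have pattern $\pi_\phi$.

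Let $\omega$ comprise the shared randomness and the labels of the other common items. Work in $L^2(\omega;\mathbb R^{2^s})$. Let $A^0$ be the indicator vector of Alice's sketch, as a function of her $6\ell$ slots, and let $A(x)$ be its expectation given $x$ and $\omega$. Let $B(y)$ list the expected output, given $y$ and $\omega$, for each possible sketch of Alice. Then $\|A^0\|=1$ and $\|B\|\le2^{s/2}$.

Take the orthogonal (Hoeffding) decompositions $A=\sum_TA_T$ and $B=\sum_SB_S$ over sets of coordinates. The expected output is
$$\sum_{S\subseteq\operatorname{dom}\phi}\langle A_{\phi(S)},B_S\rangle,$$
with arguments matched by $\phi$. Each $A_T$ is an average of $2^{|T|}$ components of $A^0$, and different $T$ use different components. Hence $\sum_{|T|>k}\|A_T\|^2\le2^{-k}$, and the terms with $|S|>k$ contribute at most $2^{(s-k)/2}\le\epsilon/3$ for large $k$.

For a tuple $T$ of length $j$, let $\alpha(T)=A_T/\sqrt{j!}$, with arguments in the order of $T$. Define $\beta$ from $B$ in the same way. ∎

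For a random $\phi$ write $\alpha^\phi=\mathbb E[\alpha\circ\phi]$. Lemma 2 gives
$$|\mathbb Ef(\pi_\phi)-\mathbb Ef(\pi_\psi)|\le2\epsilon+\Theta\|\alpha^\phi-\alpha^\psi\|.\tag{1}$$
We use two estimates for random injections $\phi,\psi$ defined on all of $[\ell]$. By Jensen's inequality,
$$\|\alpha^\phi\|_{\mathcal S}^2\le\sum_T\|\alpha(T)\|^2\Pr[T\in\phi(\mathcal S)].\tag{2}$$
If $\phi(S)$ and $\psi(S)$ are within total variation $\delta$ for every $S\in\mathcal S$, then
$$\|\alpha^\phi-\alpha^\psi\|_{\mathcal S}\le2\sqrt\delta.\tag{3}$$
This is Schur's test: the matrix $\Pr[\phi(S)=T]-\Pr[\psi(S)=T]$ has absolute row sums at most $2\delta$ and absolute column sums at most 2.

**Lemma 3 (Deleting Few Items).** *For every $\epsilon>0$ there is $\gamma>0$ such that, for large $m$, deleting at most $\gamma m$ common items changes $f$ by at most $\epsilon$.*

*Proof.* First let the deleted set $Z$ lie in a segment of length $\ell=\lfloor\eta m\rfloor$. Let $\phi(i)=i+\theta$ with $\theta$ uniform in $[\ell]$, and let $\psi$ be its restriction to $[\ell]\setminus Z$. Then $\alpha^\phi-\alpha^\psi$ is the part of $\alpha^\phi$ on tuples that meet $Z$. By (2) its squared norm is at most $k|Z|/\ell$. So by (1), used with accuracy $\epsilon'$, the change in $f$ is at most $3\epsilon'$ when $\gamma$ is small.

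In general, cut Alice's order into $\lceil3/\eta\rceil$ nearly equal intervals and delete from one at a time, taking $\epsilon'=\epsilon/(3\lceil3/\eta\rceil)$. ∎

### 2.2 Shuffling Away Local Structure

A sketch can see local structure, for example by hashing pairs of adjacent items. However, it cannot tell whether a stretch of Alice's list is interleaved with items that Bob lacks or with a random other stretch of common items. So interleaving barely changes $f$. After many rounds the local structure is too dilute to be seen. We pay for the many rounds by using a more accurate framework for them than for the final comparison.

**Lemma 4 (Reordering Within A Segment).** *For every $\epsilon>0$ there is a power of two $K$ such that the following holds for large $m$. Let a segment have length $\ell\ge K$, a power of two. If a permutation $\rho$ of $[\ell]$ preserves each of its $K$ equal intervals, then $|f(\pi_\rho)-f(\pi)|\le9\epsilon$.*

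*Proof.* Choose parameters in the following order.

- Lemma 2 with accuracy $\epsilon$ gives $k_0,\Theta_0,\alpha_0$. Choose $d\ge1$ with $2\Theta_0k_02^{-d/2}\le\epsilon$.
- Lemma 2 with accuracy $\epsilon_1=\epsilon/(d+1)$ gives $k,\Theta,\alpha$. Choose $\delta\le1$ with $6\Theta\delta^{1/4}\le\epsilon_1$.
- Choose a power of two $D\ge2^dk^2/\delta$, and put $K=D^{3D}$.

For $L=\ell/D^{3i}$, $1\le i\le D$, the ranges $[L/D,D^2L)$ are disjoint. Call a tuple *medium* if two of its entries have distance in this range. A tuple is medium for at most $\binom k2$ values of $L$. So we can fix $L$ for which $\|\alpha\|^2_{\rm medium}\le k^2/D\le\delta$.

Cut $[\ell]$ into *decks* of length $L$, into *packs* of length $DL$, and into *blocks* of length $D^2L$. Note that $\rho$ preserves each deck.

We define random permutations $\sigma_0,\dots,\sigma_d$ of $[\ell]$. The permutation $\sigma_0$ rotates each deck cyclically by an independent uniform amount, and then permutes the decks of each pack uniformly. After $\sigma_j$, view the order as consecutive *piles* of length $2^jL$. To obtain $\sigma_{j+1}$, merge the piles in consecutive pairs. The $z$-th items of the two piles take places $2z-1$ and $2z$ of the merged pile, in an independent random order for each $z$. By induction, the law of $\sigma_j$ is invariant under permuting the piles of a pack.

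*Step 1: from the identity to $\sigma_0$.* Let $\phi(i)=i+\theta+\theta_{I(i)}$. Here $\theta$ is uniform in $[\ell]$, $I(i)$ is the block of $i$, and each $\theta_I$ is an independent uniform element of $I$. The map $\phi$ is increasing. Put $\bar\alpha=\alpha^\phi$.

Fix an outcome $g$ of $\sigma_0$. It preserves blocks and moves items by less than $DL$. It is a translation on each of at most $2\ell/L$ intervals, which we call *pieces*. Call $S$ *tame* if in each block its entries lie in one piece, and *wild* otherwise.

For tame $S$, the shifts $\theta_I$ absorb the translations, so $\phi(S)$ and $\phi(gS)$ are within total variation $k/D\le\delta$. By (3),
$$\|\bar\alpha-\bar\alpha\circ g\|_{\rm tame}\le2\sqrt\delta .$$

Suppose a fixed non-medium $T$ equals $\phi(S)$ for a wild $S$. Then two entries $t<t'$ of $T$ have $t'-t<L/D$, and $\phi$ maps the last element of some piece into $[t,t')$. Because of $\theta$, this has probability at most $\binom k2\frac{2\ell}L\cdot\frac L{D\ell}\le\delta$. By (2), $\|\bar\alpha\|^2_{\rm wild}\le2\delta$.

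Since $\|\bar\alpha\circ g\|=\|\bar\alpha\|\le1$, the last two bounds imply $\|\bar\alpha\circ g\|_{\rm wild}^2\le2\delta+4\sqrt\delta$. Altogether $\|\bar\alpha-\bar\alpha\circ g\|\le6\delta^{1/4}$. Applying (1) to $\phi$ and $\phi g$ gives $|f(\pi)-\mathbb Ef(\pi_{\sigma_0})|\le3\epsilon_1$.

*Step 2: from $\sigma_j$ to $\sigma_{j+1}$.* Cut $[2\ell]$ into *frames* of length $2^{j+1}L$, so that each pack has $D/2^j$ frames. Let $\phi$ send the item in place $z$ under $\sigma_j$ to $2z-1$ or $2z$, independently at random. Let $\psi$ put the piles of $\sigma_{j+1}$, in order, into a random half of the frames of their pack. Then $\pi_\phi=\pi_{\sigma_j}$ and $\pi_\psi=\pi_{\sigma_{j+1}}$.

Fix a tuple $S$. Condition on the ordered contents of each pile of $\sigma_j$, but not on the order of the piles. Under $\phi$, the piles that meet $S$ go to distinct uniformly random frames of their packs. The $z$-th item of a pile then takes place $2z-1$ or $2z$ of its frame, independently. The same holds under $\psi$, given that no two of these piles are merged with each other. That condition fails with probability at most $\binom k22^d/D\le\delta$. By (3) and (1),
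$$|\mathbb Ef(\pi_{\sigma_j})-\mathbb Ef(\pi_{\sigma_{j+1}})|\le3\epsilon_1 .$$

Steps 1 and 2 give $|f(\pi)-\mathbb Ef(\pi_{\sigma_d})|\le3\epsilon$. Composing all maps with $\rho$ on the right only permutes the tuples, so the norm bounds are unchanged. Thus also $|f(\pi_\rho)-\mathbb Ef(\pi_{\sigma_d\rho})|\le3\epsilon$.

*Step 3: from $\sigma_d$ to $\sigma_d\rho$.* Here we use $\alpha_0$. If the entries of $S$ lie in distinct decks, the random rotations give $\sigma_d(S)$ and $\sigma_d(\rho S)$ the same law. Let $\mathcal S$ be the family of the remaining tuples, which $\rho$ preserves.

Two distinct places in a merged pile come from the same earlier pile with probability at most $1/2$. The merges are independent. So two fixed places after $\sigma_d$ come from the same deck with probability at most $2^{-d}$. By (2), $\|\alpha_0^{\sigma_d}\|_{\mathcal S}\le k_02^{-d/2}$. Hence $\|\alpha_0^{\sigma_d}-\alpha_0^{\sigma_d\rho}\|\le2k_02^{-d/2}$, and (1) gives $|\mathbb Ef(\pi_{\sigma_d})-\mathbb Ef(\pi_{\sigma_d\rho})|\le3\epsilon$. ∎

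### 2.3 The Characterization

**Theorem 1 (Sketchable Rank Statistics).** *Let $0<p<1$. For a rank statistic $f$, the following are equivalent.*

1. *$f$ is $p$-sketchable.*
2. *$f$ is continuous.*
3. *For every $\epsilon>0$, the min-wise sketch with $O_{f,\epsilon}(1/p)$ hashes estimates $f$ with accuracy $\epsilon$.*

*Proof.* Lemma 1 shows that 2 implies 3, and 3 clearly implies 1. Assume 1, and fix $\epsilon$.

Take $\gamma_1\le\eta$ from Lemma 3 and a power of two $\ell\in(\gamma_1m/4,\gamma_1m/2]$. Fewer than $4/\gamma_1$ disjoint segments of length $\ell$ cover all but $\gamma_1m/2$ items. Take $K$ from Lemma 4 so that each segment contributes error at most $\epsilon\gamma_1/4$. Put $\gamma_2=\gamma_1^2/(8K)$.

Cut Alice's order into arbitrary intervals of length at most $\gamma_2m$, and reorder within them. The intervals that lie inside one of the $K$ parts of a segment change $f$ by at most $\epsilon$ in total. The other intervals contain at most $\gamma_1m$ items. Deleting these items before and after reordering them shows that they change $f$ by at most $2\epsilon$. By symmetry the same holds for Bob's order, after decreasing $\gamma_2$ if necessary.

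Now let $\pi,\pi'$ be as in Definition 2, with $\gamma$ very small. Cut both orders of both patterns into $\lceil4/\gamma_2\rceil$ nearly equal intervals, and count the items in each pair of intervals. The counts of $\pi$ and $\pi'$ differ by $O(\gamma m)$. Deleting $O(\gamma m/\gamma_2^2)$ items from each pattern makes the counts equal. The resulting patterns differ by a reordering within Alice's intervals and a reordering within Bob's. Thus $|f(\pi)-f(\pi')|\le8\epsilon$. ∎

The implication from 1 to 2 also holds for *interactive* protocols of constant cost. In Lemma 2, index the coordinates by transcripts and use the rectangle property. Then $\|A^0\|\le2^{s/2}$, and we rescale.

**Corollary 1.** *Spearman's Rho, Spearman's footrule, Gini's Gamma and all pattern densities are $p$-sketchable for every $0<p<1$. Chatterjee's coefficient [6] and the normalized Hamming, Ulam, Cayley and breakpoint distances are $p$-sketchable for no such $p$.*

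*Proof.* The first group consists of continuous functionals of the copula, up to $o(1)$. Each of the four distances separates the identity from $2,1,4,3,\dots$ by a constant, although their copulas have the same limit. Chatterjee's coefficient $1-\frac3{m^2-1}\sum_i|\pi(i+1)-\pi(i)|$ tends to 0 on random permutations. It tends to 1 on the permutation that transposes a $\sqrt m\times\sqrt m$ array. Both copulas tend to $xy$. ∎

## 3 Sketch Size And Sample Size At Small Overlap

In this section $p=m/n$, and the framework need only be correct on lists with exactly $m$ common items. We fix its shared randomness and average over it at the end. Information is measured in nats.

Let $q=2^h\le m$, with $h\ge1$. Choose $q$ distinct common items uniformly at random. Replace each by an increasing run of $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ items, consecutive in both orders, with the longer runs assigned at random. This gives the *blow-up* $\hat\pi\in\mathfrak S_m$, which can be generated from $m$ and the pattern of the sample. We show that a small sketch cannot tell suitable lists with pattern $\pi$ from lists with pattern $\hat\pi$.

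Write $\operatorname{Ent}g=\mathbb E[g\ln(g/\mathbb Eg)]$. We use Shearer's inequality (see [14]) and its variance analogue, which follows from the Hoeffding decomposition. Let $Z_1,Z_2,\dots$ be independent and uniform on finite sets. Let an independent random set $\mathcal C$ contain each index with probability at most $\kappa$. Then
$$\mathbb E_{\mathcal C}\Phi(\mathbb E[g\mid Z_{\mathcal C}])\le\kappa\,\Phi(g)\quad(\Phi=\operatorname{Ent},\operatorname{Var}),\qquad \mathbb E_{\mathcal C}I(A;Z_{\mathcal C})\le\kappa\,I(A;Z).\tag{4}$$
Also, $x\ln x-x+1$ is nonnegative, and is at least $x/3$ for $x\ge3$. So for $g\ge0$,
$$\mathbb E[g\,\mathbf 1\{g>3\mathbb Eg\}]\le3\operatorname{Ent}g.\tag{5}$$

### 3.1 What One Sketch Reveals

Put $b=\lceil m/q\rceil$, $L=12h$ and $V=qbL$. Let $N$ be the largest even integer with $2N(h+2)V\le n$. Put $t=s/N$, and assume $N\ge2$ and $t\ge1$.

A list consists of independent uniform labels and has sketch $a$. Its first $2N(h+2)V$ slots form $(h+2)V$ *cells*. Each cell has two halves of $N$ slots, and a random half is designated its *front*. An independent random increasing map $\phi$ from $[V]$ to the cells is *spread* if $\Pr[\phi(v)=c]\le1/V$ for all $v,c$.

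Fix a spread $\phi$. Let $X_v,X'_v\in U^N$ be the front and back halves of cell $\phi(v)$. Let $Y_v=X_{v,J_v}$, where the $J_v\in[N]$ are independent and uniform. The labels $Y_v$ will be those of the common items.

Put $\mathbf a=(a,\phi,\text{choice of fronts})$, and let $P_S$ be the law of $\mathbf a$ given $Y_S$. For disjoint $\{v\},B,R$, define
$$\nabla(v,B,R)=P_{R\cup B\cup v}-P_{R\cup B}-P_{R\cup v}+P_R .$$
For a random signed measure write $\|\cdot\|_*=(\mathbb E\|\cdot\|_1^2)^{1/2}$. Finally, put
$$G(\kappa)=t^2\kappa^2+\frac{t\kappa}N\ln\frac e\kappa .$$
Roughly, the first term accounts for sampling two items of a set by chance, and the second for sampling one item together with its neighbors.

**Lemma 5 (First And Second Differences).** *For $v\notin R$ we have $\|P_{R\cup v}-P_R\|_*^2\le4t/V$. If $|C|\le\kappa V$ with $\kappa\le1$, $R\cap C=\emptyset$ and $B_v\subseteq C\setminus\{v\}$, then*
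$$\sum_{v\in C}\|\nabla(v,B_v,R)\|_*^2=O(G(\kappa)).$$

*Proof. Information about $C$.* Define $\Lambda(x)=\frac1NI(\mathbf a;X'_C\mid X=x)$, and view $\Lambda=\Lambda(X)$ as a random variable. Then $0\le\Lambda\le t$. Conditioning on the front halves of all cells only increases the average of this information. Then (4), applied to the back halves in $\phi(C)$, gives $\mathbb E\Lambda\le t\kappa$. Consequently $\operatorname{Ent}\Lambda\le t\kappa\ln(e/\kappa)$.

For $B\subseteq C$ let $\iota_B(x_{-B})=I(\mathbf a;X_B\mid X_{-B}=x_{-B})$. Swapping front and back in the cells $\phi(B)$ shows that $X_B$ may be replaced here by $X'_B$. Since the halves are independent, conditioning further on $X_B$ only increases this information, and information is superadditive over the $X_v'$. Hence
$$\iota_B\le N\,\mathbb E[\Lambda\mid X_{-B}],\qquad\sum_{v\in C}\mathbb E[\iota_v\mid X_{-C}]\le N\,\mathbb E[\Lambda\mid X_{-C}].\tag{6}$$
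The case $C=\{v\}$ gives $\mathbb E\iota_v/N\le t/V$.

*A hidden sign.* Fix $v$ and write $B=B_v$. Let $\xi$ be a fair sign. Let $u=Y_v$ if $\xi=1$, and let $u$ be a fresh label otherwise.

Generate the $J_w$, $w\ne v$, as follows. Order the slots of each $X_w$ independently at random, choose a single uniform $j\in[N/2]$, and let $J_w$ be the $j$-th slot of its order. Let $O$ consist of $\mathbf a$, all the $J$'s, $j$, and the first $j-1$ slots of each order with their labels.

For $S\not\ni v$, let $Q_S$ be the law of $O$ given $(u,Y_S)$, and let $r_S=\mathbb E[\xi\mid O,u,Y_S]$. Given also $\xi=\pm1$, the law of $O$ is $Q_S(1\pm r_S)$. Therefore $P_{S\cup v}-P_S$, evaluated with $u$ in place of $Y_v$, is a marginal of $2Q_Sr_S$.

Let $r_*=\mathbb E[\xi\mid\mathbf a,J_v,u,X_{-v}]$. Let $\nu$ be the density of $Y_v$ given $(\mathbf a,J_v,X_{-v})$, relative to the uniform law. Then $r_*=(\nu(u)-1)/(\nu(u)+1)$, and $u$ has conditional density $(\nu+1)/2$. We have $\frac{(\nu-1)^2}{2(\nu+1)}\le(\sqrt\nu-1)^2$, and the mean of the right side is at most the relative entropy of $\nu$. Thus
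$$\mathbb E[r_*^2\mid X_{-v}]\le\iota_v/N.\tag{7}$$
Each $r_S$ is a conditional expectation of $r_*$, so $\mathbb Er_S^2\le t/V$. This proves the first claim.

*Removing the dependence on $S$.* Put $r=r_\emptyset$. Given $\mathbf a,J_v,u$ and the orders, reveal the labels of the first slots of all the orders, then of the second slots, and so on. The conditional expectations of $\xi$ form a martingale ending at $r_*$. Its terms $j-1$ and $j$ are $r$ and $r_{[V]\setminus v}$, and each $r_S$ is an intermediate conditional expectation. Since $j$ is uniform in $[N/2]$,
$$\mathbb E(r_S-r)^2\le\frac{2t}{VN}.\tag{8}$$

Next condition on $u,J_v,j$ and the positions of the first $j-1$ slots of each order. Then $|r|$ is a function of $\mathbf a$ and $X_{-v}$. Independently of these, each slot of $X_w$ is chosen as $J_w$ with probability at most $2/N$. Applying (4) for the variance, and then averaging over the conditioning other than $u$, gives
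$$\mathbb E\big(\mathbb E[|r|\mid u,Y_S]-\mathbb E[|r|\mid u]\big)^2\le\frac{2t}{VN}.\tag{9}$$

Write $Q=Q_R$ and $Q'=Q_{R\cup B}$. We have $\|\nabla\|_1\le2\|Q'r_{R\cup B}-Qr_R\|_1$, and
$$\|(Q'-Q)r\|_1=2\sum_o|r|(Q-Q')_++\sum_o|r|(Q'-Q).$$
By (8) we may pass between $r_{R\cup B}$, $r_R$ and $r$, and (9) bounds the last sum. Hence
$$\|\nabla\|_*^2=O\Big(\mathbb E\Big(\sum_o|r_R|(Q-Q')_+\Big)^2+\frac t{VN}\Big).\tag{10}$$

*The main term.* Put $\rho_v=\mathbb E[r_R^2\mid u,Y_R]\le1$. By Cauchy–Schwarz, the square in (10) is at most
$$\rho_v\sum_o\frac{(Q-Q')_+^2}Q\le\rho_v\min\{1,4\operatorname{KL}(Q'\|Q)\}.$$
The factor $\rho_v$ does not depend on $Y_B$. The average of $\operatorname{KL}(Q'\|Q)$ over $Y_B$ is the information between $O$ and $Y_B$ at the given $(u,Y_R)$.

To bound it, condition further on $X_{-B}$, $J_v$, $j$, the orders, and the labels of the first $j-1$ slots in $B$. These are jointly independent of $Y_B$, so the information can only grow. The chain rule over $j$ bounds the result by $\frac2N\mathbb E[\iota_B\mid u,Y_R]$. By (6) this is at most $2\lambda_v$, where $\lambda_v=\mathbb E[\Lambda\mid u,Y_R]$. The main term of (10) is therefore $O(\mathbb E[\rho_v\min\{1,\lambda_v\}])$.

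*Summing over $v$.* Put $\lambda=\mathbb E[\Lambda\mid Y_R]$. Then
$$\rho_v\min\{1,\lambda_v\}\le3\rho_v\min\{1,\lambda\}+\lambda_v\mathbf 1\{\lambda_v>3\lambda\}.$$
For the last term, apply (5) conditionally on $Y_R$. The label $u$ is a randomized function of one uniform slot of $X_v$, and Ent is superadditive over the independent slots of $X_C$. So these terms sum, in expectation, to at most $\frac3N\operatorname{Ent}\Lambda$.

For the first term, (6) and (7) give $\sum_v\mathbb E[\rho_v\mid Y_R]\le\lambda$. By (5) and (4),
$$\mathbb E[\lambda\min\{1,\lambda\}]\le3(t\kappa)^2+3\operatorname{Ent}\lambda\le3(t\kappa)^2+\tfrac3N\operatorname{Ent}\Lambda .$$
Adding the errors $t/(VN)$ from (10) completes the proof. ∎

### 3.2 What Two Sketches Reveal

Cut $[V]$ into $q$ equal *blocks*. Consider the dyadic intervals of levels $0,\dots,h$, from $[V]$ down to the blocks. Choose an independent uniform element $\theta_I$ of each such interval $I$, and put
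$$\phi(v)=v+\sum_{I\ni v}\theta_I .$$
This map is increasing and spread. It remains spread if we fix $\theta_I$ for some $I\ne[V]$.

Let $M\subseteq[V]\times[V]$ be a matching between *rows* and *columns*. Generate Alice's and Bob's lists as in Section 3.1, with independent copies of $\phi$. For each edge $(v,w)$, Alice's $Y_v$ equals Bob's $Y_w$; otherwise the lists are independent. Except with probability $O(1/n)$, their pattern is that of $M$. Let $F(M)$ be the joint law of the two sketches, and let $\Delta_eF(R)=F(R\cup e)-F(R)$.

Index the labels by edges. Use a bar for the marginal on the sketch, and superscripts for the users. Then $F(R)=\mathbb E[\bar P^{\rm A}_R\otimes\bar P^{\rm B}_R]$. Conditional expectations on independent labels are commuting projections, so
$$\Delta_eF(R)=\mathbb E\big[(\bar P^{\rm A}_{R\cup e}-\bar P^{\rm A}_R)\otimes(\bar P^{\rm B}_{R\cup e}-\bar P^{\rm B}_R)\big],$$
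$$\Delta_eF(R\cup B)-\Delta_eF(R)=\mathbb E\big[\bar\nabla^{\rm A}(e,B,R)\otimes\bar\nabla^{\rm B}(e,B,R)\big].\tag{11}$$
Let $E$ be a set of at most $V/q$ edges that extends $R$ to a larger matching. Add its edges one at a time. Lemma 5 and Cauchy–Schwarz give
$$\|\Delta_eF(R)\|_1\le\frac{4t}V,\qquad\Big\|F(R\cup E)-F(R)-\sum_{e\in E}\Delta_eF(R)\Big\|_1=O(G(1/q)).\tag{12}$$
Put $\mathcal E=h(t^2/q+t/N)$, and note that $qG(1/q)=O(\mathcal E)$.

**Lemma 6 (Rearranging Within Blocks).** *If $M$ and $M'$ have the same number of edges between each row block and each column block, then $\|F(M)-F(M')\|_1=O(\mathcal E)$.*

*Proof.* We may move the rows first and the columns afterwards. So assume that each $e=(v,w)\in M$ is replaced by $e'=(v',w)$, with $v,v'$ in the same block.

For a dyadic interval $I$, let $R_I$ consist of the edges of $M'$ with rows before $I$ and the edges of $M$ with rows after $I$. Change one block at a time, from first to last. By (12), up to an error $O(\mathcal E)$,
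$$F(M')-F(M)=\sum_e(\Delta_{e'}-\Delta_e)F(R_{\text{block of }v}).$$
Let $I^+$ be the parent of $I$, and let $B_I=R_I\setminus R_{I^+}$. Telescope from $R_{[V]}=\emptyset$ using (11). The sum becomes
$$\sum_e(\Delta_{e'}-\Delta_e)F(\emptyset)+\sum_{I\ne[V]}\ \sum_{e:\,v\in I}\mathbb E\big[(\bar\nabla^{\rm A}_{v'}-\bar\nabla^{\rm A}_v)\otimes\bar\nabla^{\rm B}_w\big].$$
Here each $\bar\nabla$ is taken with respect to $(B_I,R_{I^+})$, and $v$ and $v'$ carry the same label.

Fix $I$ of level $i$. No row of $R_I$ lies in $I$, so $\theta_I$ does not affect the cells of these rows. Adding $v'-v$ to $\theta_I$ moves $v$ to the cell of $v'$. The conditional law of a sketch depends only on the given labels and their cells. Thus, when we write $\bar\nabla^{\rm A}_{v'}-\bar\nabla^{\rm A}_v$ as an average over $\theta_I$, all terms cancel except some with $\theta_I$ in the first or last block of $I$. These values form a fraction at most $2^{i+1}/q$.

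Apply Lemma 5 to Alice for each such fixed $\theta_I$, with $C=I^+$. Apply it to Bob with $C$ the set of columns of the edges whose rows lie in $I^+$. By Cauchy–Schwarz, the terms belonging to $I$ have total norm $O(\frac{2^i}qG(2^{1-i}))$. Summing over all $I$ gives
$$O\Big(\sum_{i=1}^h\Big(\frac{t^2}q+\frac{i2^i}q\cdot\frac tN\Big)\Big)=O(\mathcal E).$$
For the first sum, use the same cancellation with the level-1 interval containing $v$, and the first claim of Lemma 5. This gives $O(t/q)=O(\mathcal E)$. ∎

### 3.3 From Sketches To Samples

**Theorem 2 (Samples Replace Sketches).** *There is an absolute constant $c>0$ with the following property. Let $p=m/n$, and let $f$ have a framework of size $s\ge1/p$ and accuracy $\epsilon$ for lists of length $n$ with $m$ common items. Let $2\le q\le m$ be a power of two with*
$$\big(p^2s+(ps)^2/q\big)\log_2^5q\le c .$$
*Then every $\pi\in\mathfrak S_m$ satisfies $\Pr[\,|f(\hat\pi)-f(\pi)|\le2\epsilon\,]\ge3/4$.*

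*Proof.* For small $c$ the hypothesis gives $N\ge2$, $t\ge1$ and $1/N=O(ph^2)$. Hence $\mathcal E=O(c)$, and also $1/n\le1/q\le c$.

Give item $i$ the *row type* $\lceil iq/m\rceil$ and the *column type* $\lceil\pi(i)q/m\rceil$. Each type occurs at most $b$ times. Let $M_\pi$ be a matching with pattern $\pi$ that puts every item in the blocks given by its types.

Arrange the items uniformly at random in $q$ *groups*, which are sequences of length $\lfloor m/q\rfloor$ or $b$. The $z$-th entries of the groups form *lane* $z$. Obtain the table $T_g$ by overwriting every entry in each of the first $g$ groups by that group's first entry.

Each lane of each $T_g$ is a uniform sample of at most $q$ distinct items. Call a set of items *crowded* if some type occurs in it at least $L$ times. A lane is crowded with probability at most $2q\binom qL(2/q)^L\le q^{-2}$.

Reserve $L$ positions of every block for each of the $b$ lanes. Turn $T_g$ into a matching $M_g$ as follows. Omit any lane in which a type occurs more than $L$ times. Each remaining entry becomes an edge between the blocks of its types, using distinct uniformly random positions reserved for its lane.

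To compare $M_{g-1}$ with $M_g$, condition on the groups other than $g$ as they appear in these two tables. Discard the lanes in which the entries of these groups are crowded. By (12), the expected cost is $O(t/q^2)$. In the other lanes, place the entries of these groups first, obtaining a matching $R$.

Group $g$ now adds at most $b\le V/q$ edges, at most one per lane. The original entries of group $g$ are exchangeable under our conditioning. So each single added edge has the same law for $T_{g-1}$ as for $T_g$. The linear terms in (12) therefore agree in expectation, and
$$\|\mathbb EF(M_{g-1})-\mathbb EF(M_g)\|_1=O(G(1/q)+t/q^2).$$
Summing over $g$ gives $\|\mathbb EF(M_0)-\mathbb EF(M_q)\|_1=O(\mathcal E)$.

Restoring the omitted edges of $M_0$ has expected cost $O(t/q^2)$ and yields the block counts of $M_\pi$. With probability at least $1-q^{-2}$, the first lane of $T_q$ is not crowded. In that case nothing is omitted from $M_q$. It then has the block counts of a matching $\hat M$ whose pattern is the blow-up $\hat\pi$ of the first lane. By Lemma 6, $F(M_\pi)$ and $\mathbb EF(\hat M)$ are at distance $O(c)$, where $\hat M$ is any matching with pattern $\hat\pi$ in the exceptional case.

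Now average over the shared randomness. On the lists generated from $\hat M$, the output is within $\epsilon$ of $f(\pi)$ with probability at least $0.9-O(c)$. It is also within $\epsilon$ of $f(\hat\pi)$ with probability at least $0.9-O(c)$. Both hold with probability at least $3/4$. ∎

**Corollary 2.** *There is an absolute $c'>0$ such that, if $f$ has such a framework with $1/p\le s\le c'/(p^2\log^5(2/p))$, then $m$ and the pattern of $O((ps)^2\log^5(2ps))$ random common items determine $f(\pi)\pm2\epsilon$ with probability at least $3/4$.*

Here we take all the common items if the bound exceeds $m$. The min-wise sketch supplies $q$ distinct samples with $O(p^{-1}q\log q)$ hashes.

## 4 Sketches That Beat Sampling

We now show that neither the limit $1/p^2$ nor the square in $(ps)^2$ can be improved. In both constructions we bound the expected size. Cutting off at a large multiple of it gives a worst-case bound.

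Go through the common items in a random order. Keep an item if it is concordant with all the items kept so far. Let the *greedy agreement* $f_{\rm gr}(\pi)$ be the expected fraction of items kept.

**Theorem 3 (The Limit $1/p^2$).** *For all $n\ge2$, $p$ and $\epsilon$, greedy agreement has a framework of size $O(p^{-2}\epsilon^{-3}\log^4n)$. For even $m$, estimating it within any accuracy below $1/4$, with probability $3/4$, from the pattern of a uniform sample requires $\Omega(\sqrt m)$ items.*

*Proof.* The value is 1 on the identity and $1/2$ on $2,1,4,3,\dots$. A sample of $q$ items contains a swapped pair with probability $O(q^2/m)$. This gives the lower bound.

For the upper bound assume $\epsilon\ge1/n$, since otherwise we can store the whole list. Choose $O(1/(p\epsilon^2))$ *anchors* by min-wise hashing. For each hash, give all items of $U$ fresh shared times, uniform in $[0,1]$. A user with anchor $x$ stores the name and rank of $x$ and of each item $y$ whose time is at most $H/|\operatorname{rank}(x)-\operatorname{rank}(y)|$. Here $H$ is a large multiple of $\log^2n/(p\epsilon)$. This is $O(H\log n)$ items per anchor in expectation.

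For each common anchor, the decoder runs the greedy rule in time order on the items stored by both users. It outputs the fraction of common anchors that are kept. It suffices to show that a uniform common anchor is classified correctly with probability at least $1-\epsilon/2$.

The greedy rule has a recursive form. The root node holds all common items. The *pivot* of a node is its earliest item, and it is kept. One child holds the items of the node that precede the pivot in both orders, and the other holds those that follow it in both. The remaining items are rejected. The decoder is correct on $x$ if both users stored all the pivots on the path of $x$.

With probability at least $1-1/(10n)$, two events hold. First, the depth is $O(\log n)$, as for quicksort. Second, every node $Q$ has pivot time $O(\log n)/|Q|$. This follows by a union bound, since $Q$ is the set of items in one of at most $m^4$ rectangles.

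Let $w(Q)$ be the sum of the lengths of the spans of $Q$ in the two lists. Nodes of equal depth have disjoint spans. So at each depth, the nodes with $|Q|<\beta w(Q)$ hold at most $2\beta n$ items. Take $\beta$ to be a small multiple of $p\epsilon/\log n$. Then all but $\epsilon m/4$ items meet no such node. For each of the remaining items, every pivot on its path has time at most $H/w(Q)$, and is stored by both users. ∎

For constant $p$, this sketch is exponentially smaller than any uniform sample. Taking $m$ to be a large power of $1/p$ shows that no polynomial version of Corollary 2 holds at size $p^{-2}\operatorname{polylog}(1/p)$.

**Theorem 4 (The Square Is Necessary).** *For every $0<c<1$ there is $\epsilon>0$ such that the following holds for all large $K$ and $m=K^5$. Some statistic $f_K$ has a framework of accuracy $\epsilon$ and size $O_\epsilon(Kp^{-1}\log^2n)$ for lists with $m=pn$ common items, for every $n\ge m$. It cannot be estimated within $2\epsilon$, with probability $3/4$, from the pattern of $K^{2-c}$ random common items.*

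*Proof.* Cut Alice's order into $K+1$ *strips* at $K$ independent random common items. Cut Bob's order independently in the same way. Mark each item with probability $K^2/m$. Let $f_K$ be the probability that a uniformly chosen pair of strips shares no marked item.

*Upper bound.* The cutting items and their ranks come from $O(K/p)$ min-wise hashes, and the marks are shared. The users independently select each dyadic interval of ranks with probability $a/K$, where $a=a(\epsilon)$ is large. They store the marked items, with their ranks, in each selected interval and in the two intervals of equal length on either side. This is $O(aKp^{-1}\log n)$ items in expectation.

Assign to each nonempty strip a longest dyadic interval inside it. Distinct strips get distinct intervals. If this interval is selected, all marked items of the strip are stored. The decoder selects empty strips itself, with the same probability. Thus strips are selected independently with probability $a/K$. Except with probability $2e^{-a}$, the decoder can pick a random selected strip on each side and test a uniform pair. Repeat $O(\epsilon^{-2})$ times.

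*Lower bound.* Fix an integer $k>2/c$. For $i=0,1$, let $\nu_i$ be the law of a Binomial$(k,1/2)$ variable $W$ conditioned on having parity $i$. The two laws have the same first $k-1$ moments, and mean $k/2$. For $x>0$,
$$\mathbb E_{\nu_0}e^{-xW}-\mathbb E_{\nu_1}e^{-xW}=2\big((1-e^{-x})/2\big)^k>0 .$$
Divide the unit square into a $K'\times K'$ grid, with $K'=\lfloor K/\log K\rfloor$. Give the cells independent weights from $\nu_i$. Let $\pi$ be the pattern of $m$ independent points from the density proportional to these weights.

As $K\to\infty$, both marginal densities tend uniformly to 1 in probability. The cutting and marked items are distinct with probability $1-o(1)$. A random pair of strips defines a box whose sides, multiplied by $K$, tend to independent exponential variables $\zeta,\zeta'$. With probability $1-o(1)$ the box lies in one cell, and this cell is asymptotically uniform. Hence
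$$\mathbb Ef_K(\pi)\to\mathbb E_{\nu_i}\exp(-2W\zeta\zeta'/k).$$
The two limits differ by a constant, which we call $7\epsilon$.

Suppose an estimator as in the statement exists. Taking medians gives one with bias at most $3\epsilon$ that uses $q=O(K^{2-c})$ items. Up to total variation $o(1)$, these items can be drawn from a Poisson process with intensity $4qW/k$ on a cell of weight $W$. The cell counts are independent mixed Poisson variables with mean $\lambda W$, where $\lambda=O(q/K'^2)$.

Since $k-1$ moments agree, the two laws of each count are at distance $O(\lambda^k)$. The two processes are therefore at distance $O(K'^2\lambda^k)=o(1)$. This gives $7\epsilon\le6\epsilon+o(1)$, a contradiction. ∎

With $p=K^{-2}$ the size is $\tilde O(p^{-3/2})$, inside the range of Corollary 2, and $ps=\tilde O(K)$.

## 5 Related Work

Min-wise hashing is studied in [5], and [3] applies it to Kendall's Tau. Santos et al. [18] use coordinated samples for any join statistic that can be estimated from a uniform sample. Theorem 1 is a converse for rank statistics. Cohen and Kaplan [8] characterize what can be estimated from a coordinated sample, without comparing it to other sketches. Pagh, Stöckel and Woodruff [16] compare min-wise hashing with arbitrary sketches for one statistic, the intersection size.

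Other classes of problems have been characterized, including norms [2] and permutation-invariant functions of two bit strings [10]. With full overlap, invariant functions of two permutations can encode XOR problems [12]. Apart from allowing a slow dependence on $m$, our continuity condition is the one that characterizes testable permutation parameters [11]. It corresponds to Scarsini's continuity axiom for measures of concordance [19]. We know of no earlier result deriving this condition from the existence of a sketch.

Several of our tools have precedents. Andoni and Krauthgamer [1] combine Fourier analysis, noise and random rotations to prove lower bounds for the Ulam distance. Lemma 5 draws on information statistics [4], on the idea of revealing random coordinates to remove correlations [15], and on the entropic proof of Chang's inequality [13]. The blow-up resembles Zhandry's small-range distributions [20]. Theorem 3 combines all-distances sketches [7] with the binary search test for monotonicity [9]. Theorem 4 uses moment matching as in [17].

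## 6 Conclusion

At any fixed partial overlap, the bounded rank statistics with constant-size sketches are exactly the continuous ones, and min-wise sampling estimates all of them. At small overlap, sampling also simulates any sketch of size somewhat below $1/p^2$, with an essentially optimal quadratic loss.

Several questions remain. Greedy agreement shows that sketches of polylogarithmic size can do more, and we have no characterization of that class. Our results concern additive error, worst-case lists and rankings without ties. It would also be useful to know whether requiring sketches to be mergeable removes the limit $1/p^2$.
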